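# Certifying Exact Controllability of Unknown Lipschitz Systems on Compact Riemannian Manifolds from Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A state is guaranteed to be reachable if every system consistent with the available knowledge can reach it exactly. Existing underapproximations of the set of such states rest on guaranteed velocities, which can disappear when the directions of actuation are unknown. We show that finitely many samples of the dynamics can take their place. Consider a control-affine system on a compact $n$-dimensional Riemannian manifold, with speed and Lipschitz constant at most $L$. We prove that if it can steer every state to within $\exp(-(2+LT)^q)$ of every other state in time $T$, then it is exactly controllable in time $2^{n+3}T$. The exponent $q$ depends only on the manifold, and no differentiability or rank condition is assumed. Consequently, a graph search on $\exp(\mathrm{poly}(LT))$ sufficiently accurate samples certifies exact controllability of every such system that is controllable in time $T$, and never certifies an uncontrollable one. A three-dimensional example shows that exponentially many samples can be necessary. For driftless systems with the same bounds on complete manifolds of bounded geometry, whose time-$T$ reachable set has positive volume, an explicit sampling resolution guarantees the whole true reachable set with a delay of $2^{n+3}T$.

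## 1 Introduction

A system that has lost its model, through damage or wear, must still decide which states it can attain. Measurements describe its dynamics only approximately, whereas attaining a state is an exact requirement. This paper asks how much measurement is needed to close that gap.

Shafa and Ornik [1, 2] study the *guaranteed reachable set* (GRS), the intersection of the reachable sets of all systems consistent with what is known. They underapproximate it from the dynamics at one state and Lipschitz bounds, and [3] builds controllers on the Euclidean version of this construction. These results assume that the drift and the inputs act within one known subspace, which the inputs span. The conclusion of [1] suggests that more data might extend the theory to all underactuated control-affine systems. The difficulty is that such systems move in most directions only through Lie brackets, and brackets are not controlled by a uniform approximation of the vector fields.

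Our main contribution is that exact controllability can be recognized at a finite resolution that is known in advance. On a compact manifold, suppose that a system with speed and Lipschitz constant at most $L$ is controllable in time $T$ up to an error $\exp(-(2+LT)^q)$. We prove that it is then exactly controllable in time $2^{n+3}T$. This gives a finite test on the samples which, when passed, proves that the GRS is the whole manifold. Every system in the class that is controllable in time $T$ passes the test. The number of samples is singly exponential, and exponential growth cannot be avoided in general. For driftless systems on manifolds of bounded geometry, we replace compactness and controllability by a lower bound on the volume of one reachable set.

Our approach builds reachable pieces of increasing dimension, as in Krener's proof of accessibility [4]. We measure dimension by topological degree, and we test the pieces against tuples of Lipschitz functions, as in the theory of metric currents [5]. The main obstacle is that a reachable set of low dimension might become nearly dense by forming very many sheets. We bound the number of sheets by showing that two short controls with nearby endpoints can be joined, with the endpoint almost fixed, using polylogarithmically many forward and backward motions. The scale-by-scale correction used for this is in the spirit of the Solovay–Kitaev algorithm [6], although no Lie group is available here.

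Earlier results are qualitative or need additional structure. Sussmann [7] and Grasse [8] proved that controllability of differentiable systems survives small perturbations, whose admissible size depends on the system. For Lipschitz fields, Rampazzo and Sussmann [9] obtain controllability from set-valued brackets. Antonelli, Le Donne and Nicolussi Golo [10] prove stability of control distances under a topological nondegeneracy hypothesis. Approximate controllability implies exact controllability for finite-dimensional quantum systems [11] and bilinear systems [12], and Gauthier and Rossi [13] obtain a finite threshold for a class of quantum systems. Without a time bound, the implication fails for general systems, as an irrational flow on a torus shows. Recent sample complexity bounds [14] concern approximation of reachable sets in the Hausdorff distance, which does not certify that a prescribed state is reached. To our knowledge, the threshold proved here is new even for analytic systems.

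Section 2 formulates the problem. Section 3 states the passage from approximate to exact reachability, and Section 4 applies it to the GRS. Section 5 gives the example behind the lower bound. The longer proofs are in the Appendix.

**Notation:** $d$: the Riemannian distance; $B(x,r)$: the closed ball; $N_r(X)$: the closed $r$-neighborhood of $X$; $\mathrm{vol}$: the Riemannian volume; $|\cdot|_h$: the Riemannian norm; $\|\cdot\|$ and $\|\cdot\|_\infty$: the Euclidean and maximum norms; $Q^k$: the cube $[0,1]^k$, written $Q$ when $k$ is clear; $a_+$: $\max(a,0)$; $\deg$: the Brouwer degree; $C$: a constant that may change between occurrences and depends only on the numbers $n,\kappa$ of Assumption 1.

## 2 Problem Statement

We study the system
$$\dot x=F(x,u)=f(x)+G(x)u,\qquad u\in\mathcal U,\tag{1}$$
where $\mathcal U$ is the closed unit ball of $\mathbb R^m$ and controls are measurable. The system is *driftless* if $f=0$.

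**Assumption 1.** The state space $(M^n,h)$ is a complete connected Riemannian manifold of bounded geometry, in the following sense. For some $\kappa\ge1$, its injectivity radius is at least $1/\kappa$. Every $x\in M$ has a smooth chart $\psi_x$ onto the open unit ball, with $\psi_x(x)=0$, in which the metric tensor, its inverse and its first derivatives have norm at most $\kappa$.

This holds for Euclidean space and for every compact connected manifold, including spheres and $SO(3)$.

Let $\mathcal D_L$ be the class of systems (1) such that, for all $u\in\mathcal U$ and $x,y\in M$,
$$|F(x,u)|_h\le L,\qquad |\tau_x^yF(x,u)-F(y,u)|_h\le L\,d(x,y).$$
Here $\tau_x^y$ is parallel transport along any minimizing geodesic.

**Assumption 2.** The true system belongs to $\mathcal D_L$, with $L>0$ known. For each $z$ in a finite set $S\subset M$, we know an affine map $F_z:\mathcal U\to T_zM$ with $|F_z(u)-F(z,u)|_h\le L\nu_0$ for all $u$. The error level $\nu_0\ge0$ is known.

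The data have *resolution $\nu$ on $X\subseteq M$* if $\nu_0\le\nu$ and $X\subseteq N_\nu(S)$. Nothing is assumed about the rank or image of $G$.

### 2.1 Preliminaries

Rescaling time reduces every statement to the case $L=1$. We use this normalization in the present subsection, in the lemmata, and in the proofs of Theorems 1–3.

Assumption 1 has the following elementary consequences, for $0<r\le1$:

- $\mathrm{vol}\,B(x,r)$ lies between $r^n/C$ and $Cr^n$.
- $B(x,R)$ is covered by at most $e^{C(1+R)}r^{-n}$ balls of radius $r$.
- In each chart $\psi_x$, the fields $F(\cdot,u)$ are bounded by $C$ and are $C$-Lipschitz.

Let $x(\cdot),\hat x(\cdot)$ be trajectories of $F,\hat F\in\mathcal D_1$ under the same control, with $|F-\hat F|_h\le\epsilon$ along $x(\cdot)$. The first variation formula and Gronwall's inequality give, in either direction of time,
$$d(x(t),\hat x(t))\le e^{|t|}d(x(0),\hat x(0))+\epsilon(e^{|t|}-1).\tag{2}$$

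Write $\Phi_u:M\to M$ for the flow map of a control $u$ of duration $|u|$. A *word* $w$ is a finite product of maps $\Phi_u^{\pm1}$, and its *length* $|w|$ is the sum of the durations. It is *forward* if no inverse occurs. A word is $e^{|w|}$-bi-Lipschitz and moves each point by at most $|w|$.

**Definition 1 (Letters, families and schemes).** A *letter* of length $|u|$ is a path $\lambda(s)=\Phi_{u_s}$, $s\in[0,1]$. Here $u_s$ is the part of a fixed control $u$ of duration $s|u|$, taken either always from its beginning or always from its end. A *forward $k$-family* is a product
$$\sigma(s)=w_k\lambda_k(s_k)\cdots w_1\lambda_1(s_1)w_0,\qquad s\in Q^k,$$
of letters and fixed forward words. A *scheme* with $j$ letters is a product
$$W(s)=\lambda_j(s_j)^{\pm1}\cdots\lambda_1(s_1)^{\pm1},\qquad s\in Q^j.$$
In both cases, the length is the sum of the lengths of the factors.

If $f=0$, reversing time and the sign of the control inverts a flow. In that case every word is a forward word and every scheme is a forward family.

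**Definition 2 (Cells).** Fix an initial state $x_0$. A *forward $k$-cell* is a map $s\mapsto\sigma(s)x_0$, and a *backward $k$-cell at $p$* is a map $s\mapsto\sigma(s)^{-1}p$, where $\sigma$ is a forward $k$-family. The length of the cell is that of $\sigma$.

We also call the image of such a map a cell. A cell of length $t$ is $e^{2t}$-Lipschitz for the maximum norm on $Q^k$. Its restriction to a subcube or to a coordinate segment is, after rescaling, a cell of the same kind and of no greater length.

**Definition 3 (Thickness).** A forward $k$-cell $E$ is *$r$-thick* if there is a map $\varphi:M\to\mathbb R^k$ with $1$-Lipschitz components such that
$$\|\varphi\circ E\|_\infty\ge r\ \text{ on }\partial Q^k,\qquad \deg(\varphi\circ E,Q^k,0)\ne0.$$
By convention, a $0$-cell is $1$-thick.

### 2.2 Guaranteed Reachable Set

Let $\mathcal R^F(T,x)=\{\Phi_ux:|u|\le T\}$. The system is *$\delta$-controllable in time $T$* if $N_\delta(\mathcal R^F(T,x))=M$ for every $x$. It is *controllable in time $T$* if $\mathcal R^F(T,x)=M$ for every $x$.

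**Definition 4 (Guaranteed reachable set).** Let $\mathcal D_{con}$ consist of all systems that satisfy Assumption 2 with the given data. Following [1, 2], set
$$\mathcal R^{\mathcal G}(T,x_0)=\bigcap_{\hat F\in\mathcal D_{con}}\mathcal R^{\hat F}(T,x_0).$$

Guaranteed velocities do not help in this setting. Suppose that $m<n$, that $F\in\mathcal D_{L'}$ for some $L'<L$, and that $x\notin S$. Adding a small bump to $f$, transverse to the image of $G(x)$, gives a consistent system that shares no velocity with $F$ at $x$.

**Problem Statement.** Find a resolution, depending only on known bounds, at which the GRS recovers the true reachable set, allowing a controlled loss of time.

## 3 Exact Reachability

We begin with a property of all Lipschitz systems. Its essential feature is that the number of letters is polylogarithmic in $1/r$.

**Lemma 1.** *There is $C_1=C_1(n,\kappa)\ge1$ with the following property. Let $F\in\mathcal D_1$, $0<r\le1/3$ and $j=\lceil C_1(\log(1/r))^{C_1}\rceil$. Let $a,b$ be forward words of length at most $1/(C_1j)$ with $d(ax,bx)\le r$. Then there is a scheme $W$ with at most $j$ letters, none longer than $\max(|a|,|b|)$, such that $W(Q)x$ contains a path from $ax$ to $bx$ inside $B(ax,C_1r)$.*

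Lemma 1 allows us to raise the dimension of a thick cell with a quasi-polynomial loss of thickness. For $T>0$, set
$$t_k=4(2^k-1)T,\qquad K=100\exp(2^{n+4}T).$$
Then $t_{k+1}=2t_k+4T$, and every word or cell of length at most $2^{n+3}T$ is $K$-Lipschitz.

**Lemma 2.** *There is $C_2=C_2(n,\kappa)\ge1$ with the following property. Let $F\in\mathcal D_1$, $0\le k<n$ and $r,v\in(0,1]$, and put*
$$A=K/(rv),\qquad \eta=\exp(-(\log A)^{C_2}).$$
*Suppose that, for some $0<\delta\le\eta$, we have $\mathrm{vol}\,N_\delta(\mathcal R^F(T,x_0))\ge v$, and $F$ is either driftless or $\delta$-controllable in time $T$. If there is an $r$-thick forward $k$-cell of length at most $t_k$, then there is an $\eta$-thick forward $(k+1)$-cell of length at most $t_{k+1}$.*

A thick $n$-cell covers a ball, and it continues to do so when the dynamics are perturbed. This leads to our main result.

**Theorem 1.** *There is $q=q(n,\kappa)$ such that the following holds. Let $M$ be compact and satisfy Assumption 1. Let $F\in\mathcal D_L$, $T>0$ and*
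$$\delta=\exp\big(-(2+LT)^q\big).\tag{3}$$
*If $F$ is $\delta$-controllable in time $T$, then $F$ is controllable in time $2^{n+3}T$. So is every $\hat F\in\mathcal D_L$ with $|\hat F-F|_h\le L\delta$ on $M\times\mathcal U$.*

**Remark 1.** Theorem 1 bounds from below the uniform distance between a system controllable in time $T$ and the uncontrollable systems in $\mathcal D_L$. The bound depends on the system only through $LT$. The proof uses no compactness argument over systems, so $q$ is effective.

For driftless systems, a hypothesis at one initial state suffices.

**Theorem 2.** *There is $q=q(n,\kappa)$ such that the following holds. Let $M$ satisfy Assumption 1 and let $F\in\mathcal D_L$ be driftless. Let $T>0$, $T'\ge0$, $v\in(0,1]$ and*
$$\delta=\exp\big(-(2+LT+\log(1/v))^q\big).\tag{4}$$
*Suppose that $\mathrm{vol}\,N_\delta(\mathcal R^F(T,x_0))\ge v$. If $\hat F\in\mathcal D_L$ satisfies $|\hat F-F|_h\le L\delta e^{-LT'}$ on $B(x_0,L(T'+2^{n+3}T))\times\mathcal U$, then*
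$$\mathcal R^F(T',x_0)\subseteq\mathcal R^{\hat F}(T'+2^{n+3}T,x_0).$$

The system $\hat F$ may have a drift. Both theorems remain true when $q$ is increased, and we fix one sufficiently large value for what follows.

## 4 Reachable Set

We now turn Theorem 1 into a test that uses only the data. Let $\delta$ be given by (3). Form a directed graph on $S$, with an edge $z\to z'$ whenever $z'$ lies in the chart $\psi_z$ and
$$\|\psi_z(z')-\theta\,D\psi_z(z)F_z(u)\|\le\delta^7\quad\text{for some }\theta\in[0,\delta^4/L],\ u\in\mathcal U.$$
The data *pass the test at horizon $T$* if every vertex is joined to every other by a directed path with at most $\lceil LT/\delta^4\rceil$ edges.

**Theorem 3.** *Let $M$ be compact, let Assumptions 1 and 2 hold, and let the data have resolution $\delta^8$ on $M$.*

1. *If the data pass the test at horizon $T$, then $\mathcal R^{\mathcal G}(2^{n+3}T,x_0)=M$ for every $x_0$.*
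2. *If the true system is controllable in time $T$, then the data pass the test at horizon $T$.*

*A set $S$ of the required density can be chosen independently of the system, with at most $C\,\mathrm{vol}(M)\exp(8n(2+LT)^q)$ points.*

*Proof.* Let $\hat F\in\mathcal D_{con}$, $z\in S$ and $d(x,z)\le\delta^8$. Let $u$ be a control of duration $\theta\le\delta^4$ with mean $\bar u\in\mathcal U$. The trajectory from $x$ stays within $2\delta^4$ of $z$. Since the dynamics are affine in $u$,
$$\|\psi_z(\hat\Phi_ux)-\theta\,D\psi_z(z)F_z(\bar u)\|\le C\delta^8.\tag{5}$$

For the first claim, take $x,y\in M$. Join samples within $\delta^8$ of them by a path provided by the test, and apply the constant controls that define its edges. By (2) and (5), each edge multiplies the current error by at most $e^{\delta^4}$ and adds at most $C\delta^7$. The final distance to $y$ is at most $C(1+T)e^T\delta^3\le\delta^2$. Stopping no later than time $T$ adds at most $\delta^4$. Thus every consistent system is $\delta$-controllable in time $T$, and Theorem 1 applies to each of them.

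For the second claim, join two samples by a true trajectory of duration at most $T$. Cut it into $\lceil T/\delta^4\rceil$ equal parts, and choose a sample within $\delta^8$ of each cut point. By (5), consecutive samples are joined by an edge, because $C\delta^8\le\delta^7$.

Finally, a maximal $\delta^8$-separated set has the required density and cardinality. ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that the true system $F$ is driftless and that $\mathrm{vol}\,\mathcal R^F(T,x_0)\ge v$, where $v\in(0,1]$. Let $\delta$ be given by (4), let $T'\ge0$, and put $T''=T'+2^{n+3}T$. If the data have resolution $\nu=\delta e^{-LT'}/4$ on $B(x_0,LT'')$, then*
$$\mathcal R^F(T',x_0)\subseteq\mathcal R^{\mathcal G}(T'',x_0)\subseteq\mathcal R^F(T'',x_0).$$

*Proof.* On that ball, every consistent system differs from $F$ by at most $2L\nu+2L\nu_0\le4L\nu$. Theorem 2 gives the first inclusion, and Definition 4 gives the second. ∎

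**Remark 2.** The delay in Theorem 4 does not depend on $T'$. It can be made arbitrarily small if the reachable sets have positive volume at all positive times. If the volume hypothesis fails for every $T$ and $v$, then the true reachable sets, and hence the GRS, have measure zero.

## 5 Example

The following example shows that the exponent $q$ cannot in general be less than $1$.

**Theorem 5.** *There are a compact Riemannian $3$-manifold, constants $L,c,T_0>0$, and a smooth driftless system $F_0\in\mathcal D_L$ such that the following holds for every $T\ge T_0$.*

1. *$F_0$ is $e^{-cT}$-controllable in time $T$, but all its reachable sets have measure zero.*
2. *For every set $S$ of at most $e^{cT}$ points, some $F\in\mathcal D_L$ is controllable in time $T$, satisfies $|F-F_0|_h\le e^{-cT}$, and agrees with $F_0$ on $S$.*

*In particular, exact samples of $F$ on $S$ give a GRS of measure zero at every horizon.*

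*Proof.* We use the classical suspension of a hyperbolic torus automorphism. The matrix $P=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ has orthonormal eigenvectors $e_\pm$ with eigenvalues $\omega^{\pm1}$, where $\omega>1$. Let $M$ be the quotient of $(\mathbb R^2/\mathbb Z^2)\times\mathbb R$ by $(z,\theta+1)\sim(Pz,\theta)$. The fields
$$X_1=\partial_\theta,\qquad X_2=\omega^{-\theta}e_+,\qquad X_3=\omega^{\theta}e_-$$
descend to $M$, and we declare them orthonormal. Take $m=3$ and $F_0=u_1X_1+u_2X_2$. All trajectories from $(z,\theta)$ stay in the image of the plane $(z+\mathbb Re_+)\times\mathbb R$, which has measure zero.

On the torus, every $e_+$-segment of half-length $1$ meets every $e_-$-segment of half-length $1$. Let $t$ be a positive integer. Applying $P^t$ gives the same statement for half-lengths $\omega^t$ and $\epsilon=\omega^{-t}$, respectively.

From $(z,\theta)$ with $\theta\in[0,1]$, the system can descend to height $-t$, follow $\pm X_2$, and return. In time at most $2t+3$, it thereby reaches any point $(z+se_+,\theta)$ with $|s|\le\omega^t$. For $y\in M$, let $Y_y$ be the segment of the $X_3$-orbit centered at $y$ with half-length $\epsilon$. It follows that every state can be steered to $Y_y$ in time $2t+4$. Thus $F_0$ is $\epsilon$-controllable in that time.

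If $S$ has fewer than $\epsilon^{-3}/C$ points, choose $y$ with $d(y,S)>2\epsilon$ and set
$$F=F_0+u_3\,(2\epsilon-d(\cdot,y))_+X_3.$$
These systems lie in one class $\mathcal D_L$, agree with $F_0$ on $S$, and differ from it by at most $2\epsilon$. The third input joins any two points of $Y_y$ in time at most $2$. Since trajectories can be reversed, $F$ is controllable in time $4t+10$. Taking $t=\lfloor(T-10)/4\rfloor$ proves both claims. ∎

Deterministic adaptive sampling does no better: run the sampling rule on $F_0$, and apply the theorem to the points it selects.

## 6 Conclusion and Future Work

For Lipschitz systems of bounded speed on a compact manifold, controllability up to the error (3) already implies exact controllability. Guaranteed reachability can therefore be certified without knowing the directions of actuation or any derivative of the dynamics. On the manifold of Section 5, the worst-case number of samples lies between $e^{cT}$ and $\exp(\mathrm{poly}(T))$.

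We have not closed this gap. Our exponent $q$ is large, so the test is not a practical algorithm, and we do not know whether an accuracy of $e^{-C(1+LT)}$ always suffices. For systems with drift, our proof needs approximate controllability from every state. Finally, as always for the GRS, the control that reaches a given target may depend on the system.

## Appendix

### A Proofs of Supporting Lemmata

**Proof of Lemma 1.** Constants $C$ in this proof do not depend on $C_1$. Work in the chart $\psi_x$, so that $x=0$, and put $\theta=1/C_1$. The count in Step 3 shows that every word used below has at most $j$ letters, and hence length at most $\theta$. For large $C_1$, such a word $g$ satisfies $\|g(0)\|\le1/2$ and, by Gronwall's inequality,
$$\|g(y)-y-g(0)\|\le C\theta\|y\|\qquad\text{for }\|y\|\le1/2.\tag{6}$$

The point $y_*=a^{-1}b(0)$ satisfies $\|y_*\|\le C_0r$, with $C_0=C_0(n,\kappa)\ge1$. Set
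$$\Lambda=n2^n10^{n+2},\qquad\mu=\lceil\log(1/r)\rceil,\qquad\rho_i=C_0r\Lambda^{\mu-i}\quad(0\le i\le\mu).$$
Then $\rho_0\ge1$, and $\|y_*\|\le\rho_i$ for all $i$.

An *arc* is a path of words $\gamma_t=W(c(t))$, $t\in[0,1]$. Here $W$ is a scheme whose letters come from the controls of $a$ and $b$, and $c$ is continuous with $c(0)=0$. The *cost* of the arc is the number of letters of $W$. Its *trace* is $\bar\gamma_t=\gamma_t(0)$, and its *endpoint* is $\bar\gamma_1$.

A *$k$-frame at level $i$* consists of arcs $\alpha^1,\dots,\alpha^k$, with endpoints $e_1,\dots,e_k$, such that for all $l$ and $t$,
$$\|\bar\alpha^l_t\|\le10^l\rho_i,\qquad \operatorname{dist}\big(e_l,\operatorname{span}(e_1,\dots,e_{l-1})\big)\ge\tfrac12\,10^l\rho_i.$$
Its cost is the largest cost of its arcs. The empty frame exists at every level.

*Step 1: correcting an arc.* Take a $k$-frame of cost at most $\ell$ at a level $i\ge1$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(e_1,\dots,e_k)$. Let $\gamma$ be an arc with $\|\bar\gamma_t\|\le10^{n+1}\rho_{i-1}$. Define continuous functions $\xi_l$ by
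$$\sum_l\xi_l(t)e_l=-\Big(1-\frac{\rho_i}{\|\Pi\bar\gamma_t\|}\Big)_+\Pi\bar\gamma_t,$$
where the right side is zero if $\Pi\bar\gamma_t=0$. The frame inequalities give $|\xi_l|\le R$ for an integer $R=R(n)$.

Let $[s]$ be the point of $[0,1]$ nearest to $s$, and put
$$\alpha\{\xi\}=\prod_{p=0}^{R-1}\alpha_{[\xi-p]}\big(\alpha_{[-\xi-p]}\big)^{-1},\qquad \gamma'_t=\alpha^1\{\xi_1(t)\}\cdots\alpha^k\{\xi_k(t)\}\,\gamma_t.$$
Then $\gamma'$ is an arc whose cost exceeds that of $\gamma$ by at most $2nR\ell$. Moreover, $\gamma'_t=\gamma_t$ whenever $\|\bar\gamma_t\|\le\rho_i$.

Apply the at most $2nR$ added factors to $\bar\gamma_t$ in turn. By (6), the point stays within $C\rho_i$ of $0$, and each factor $(\alpha^l_s)^{\pm1}$ translates it by $\pm\bar\alpha^l_s$, up to an error $C\theta\rho_i$. At most one factor of $\alpha^l\{\xi\}$ has its parameter strictly between $0$ and $1$. The translations in $\alpha^l\{\xi\}$ therefore add up to $\xi e_l$, with error at most $2\cdot10^l\rho_i$. For small $\theta$, we obtain
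$$\|\bar\gamma'_t-(\bar\gamma_t-\Pi\bar\gamma_t)\|\le\Big(1+C\theta+2\sum_{l=1}^k10^l\Big)\rho_i\le3\cdot10^k\rho_i.\tag{7}$$

There are two possibilities. In the first, the trace of $\gamma'$ stays within $10^{k+1}\rho_i$ of $0$. In the second, it leaves that ball. By (7), its first point on the boundary sphere is then at distance at least $7\cdot10^k\rho_i$ from $V$. Hence $k<n$, and the part of $\gamma'$ up to that point extends the frame to a $(k+1)$-frame at level $i$.

*Step 2: frames persist at finer levels.* We claim that a $k$-frame of cost at most $\ell$ at level $i$ yields $k$-frames of cost at most $(C\mu)^k\ell$ at all levels from $i$ to $\mu$. This is trivial for $k=0$. Assume it for $k<n$, and take a $(k+1)$-frame at level $i$. Its first $k$ arcs yield $k$-frames of cost at most $\ell'=(C\mu)^k\ell$ at all those levels.

Suppose that a $(k+1)$-frame has been constructed at level $i'-1$. Let $V$ be the span of the $k$-frame at level $i'$. The normalized endpoints of the $(k+1)$-frame have an exterior product of norm at least $2^{-n}$. Replacing them one at a time by their projections on $V$ makes this product zero. One of them is therefore at distance at least $2^{-n}/n$ from $V$. The corresponding arc ends at distance at least $2^{-n}\rho_{i'-1}/n=10^{n+2}\rho_{i'}$ from $V$.

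Correct this arc using the $k$-frame at level $i'$. By (7), the second possibility occurs. We obtain a $(k+1)$-frame at level $i'$, and the cost has increased by at most $2nR\ell'$. After at most $\mu$ levels, the cost is at most $\ell+2nR\mu\ell'$. This proves the claim.

*Step 3: shrinking the connecting arc.* Let $\lambda_a,\lambda_b$ be letters with $\lambda_a(1)=a$ and $\lambda_b(1)=b$. Start with $\gamma_t=\lambda_a(t)^{-1}\lambda_b(t)$, $i=1$ and $k=0$. We maintain three properties:

- The endpoint of $\gamma$ is $y_*$.
- The trace of $\gamma$ stays within $10^{n+1}\rho_{i-1}$ of $0$.
- We have $k$-frames at the levels $i,\dots,\mu$.

Correct $\gamma$ at level $i$. This preserves its endpoint, because $\|y_*\|\le\rho_i$. In the first possibility, replace $\gamma$ by $\gamma'$ and increase $i$ by one. In the second, apply Step 2 to the new frame and increase $k$ by one. The second possibility occurs at most $n$ times, so the process reaches $i=\mu+1$.

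While $k$ is fixed, the largest cost grows by a factor of at most $C\mu$. Each use of Step 2 multiplies it by at most $(C\mu)^n$. All costs are therefore at most $2(C\mu)^{(n+1)^2}$, which is less than $j$ for large $C_1$.

The final trace joins $0$ to $y_*$ within distance $10^{n+1}C_0r$ of $0$. Applying $a$, which takes one more letter, gives the required path. ∎

For Lipschitz maps $E:Q^k\to M$, $\chi:M\to\mathbb R$ and $\varphi:M\to\mathbb R^k$, write
$$\langle E;\chi,\varphi\rangle=\int_{Q^k}(\chi\circ E)\,\det D(\varphi\circ E).$$
For $k=0$, this means $\chi(E)$.

We use two standard facts about Lipschitz maps of cubes [15, Section 4.1]. The first is the degree formula
$$\int_{Q^k}(\beta\circ\Psi)\det D\Psi=\int_{\mathbb R^k}\beta(\xi)\deg(\Psi,Q^k,\xi)\,d\xi$$
for Lipschitz $\Psi:Q^k\to\mathbb R^k$ and continuous $\beta$. The second is Stokes' formula. It shows that if $\mathcal E:[0,1]\times Q^k\to M$ is Lipschitz and $\chi\circ\mathcal E=0$ on $[0,1]\times\partial Q^k$, then
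$$\langle\mathcal E(1,\cdot);\chi,\varphi\rangle-\langle\mathcal E(0,\cdot);\chi,\varphi\rangle=\langle\mathcal E;1,(\chi,\varphi)\rangle.\tag{8}$$

**Lemma 3.** *Let $1\le k\le n$ and $0<\eta\le1\le K$. If a $K$-Lipschitz forward $k$-cell $E$ is not $\eta$-thick, then every Lipschitz $\varphi:M\to\mathbb R^k$ satisfies*
$$|\langle E;1,\varphi\rangle|\le CK^k\eta^{1/n}\prod_i\operatorname{Lip}(\varphi_i).$$

*Proof.* By scaling, assume that the components of $\varphi$ are $1$-Lipschitz. Put $\Psi=\varphi\circ E$ and $\Delta(\xi)=\deg(\Psi,Q^k,\xi)$. Each map $\varphi-\xi$ is admissible in Definition 3. Hence $\Delta$ vanishes outside the maximum-norm $\eta$-neighborhood of $\Psi(\partial Q^k)$, a set of measure at most $CK^{k-1}\eta$.

For a smooth vector field $X$ with $\|X\|\le1$, the degree and Stokes formulas express $\int\Delta\operatorname{div}X$ as an integral over $\partial Q^k$, bounded by $CK^{k-1}$. Thus $\Delta$ has total variation at most $CK^{k-1}$. The Sobolev inequality for functions of bounded variation [16, Section 5.6] gives $\|\Delta\|_{L^{k/(k-1)}}\le CK^{k-1}$, with $L^\infty$ when $k=1$. By Hölder's inequality,
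$$|\langle E;1,\varphi\rangle|\le\int|\Delta|\le CK^{k-1}(K^{k-1}\eta)^{1/k}\le CK^k\eta^{1/n}.\qquad∎$$

**Proof of Lemma 2.** Let $E(s)=\sigma(s)x_0$ be the given cell, and let $\varphi$ witness its thickness. Suppose that no forward $(k+1)$-cell of length at most $t_{k+1}$ is $\eta$-thick. We will contradict the volume hypothesis.

Constants $C$ may now depend on $C_1$, but not on $C_2$. Since $\log A\ge4+T$, constant factors can be absorbed into powers of $A$ or of $\log A$. Set
$$\rho=r/(100K^2),\qquad B_0=B(x_0,r/(16K)).$$
Steps 1–3 apply to any scale $\varepsilon$ with $\eta\le\varepsilon\le A^{-4}$. For such a scale, $\delta\le\varepsilon$ and $K\varepsilon\le\rho$.

*Step 1: an approximate first integral.* Let $\beta=(1-2\|\varphi\|_\infty/r)_+$, with $\beta=1$ if $k=0$. The degree formula gives $|\langle E;\beta,\varphi\rangle|\ge r^k/(k+1)$.

Choose at most $(A/\varepsilon)^C$ points $p_i\in E(Q)$ that are $\varepsilon/2$-dense in $E(Q)$. Put $\zeta_i=(\varepsilon-d(\cdot,p_i))_+$. The functions
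$$\frac{\beta\,\zeta_i}{\max(\varepsilon/2,\sum_l\zeta_l)}$$
are $(A/\varepsilon)^C$-Lipschitz and sum to $\beta$ on $E(Q)$. Rescale the one whose pairing with $E$ has the largest absolute value. We obtain a point $p\in E(Q)$ and a function $\chi$, supported in $B(p,\varepsilon)$, with
$$\langle E;\chi,\varphi\rangle=1,\qquad\operatorname{Lip}(\chi)\le(A/\varepsilon)^C,\qquad d(p,E(\partial Q))\ge r/4.\tag{9}$$
The last inequality holds because $\beta$ is nonzero somewhere in $B(p,\varepsilon)$.

Define $I(y)=\langle\sigma(\cdot)y;\chi,\varphi\rangle$. This function has three properties.

**(I1)** $I(x_0)=1$. If $I(y)\ne0$, then $y\in N_{K\varepsilon}(\sigma(Q)^{-1}p)$.

**(I2)** $I$ is $(A/\varepsilon)^C$-Lipschitz on $B_0$.

**(I3)** On a forward $l$-cell of length at most $t_k+4T$ contained in $B_0$, the oscillation of $I$ is at most $l(A/\varepsilon)^C\eta^{1/n}$.

Property (I1) follows from (9) and the support of $\chi$. By (9), we also have $\chi(\sigma(s)y)=0$ whenever $s\in\partial Q$ and $d(y,x_0)\le r/(8K)$. A minimizing geodesic $y(t)$ between two points of $B_0$ stays in this range. Applying (8) to $\mathcal E(t,s)=\sigma(s)y(t)$ and bounding the determinant proves (I2).

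For (I3), join two points of $Q^l$ by at most $l$ coordinate segments. Each segment gives a forward $1$-cell $y(t)$. Then $\sigma(s)y(t)$ is a forward $(k+1)$-cell of length at most $2t_k+4T=t_{k+1}$. It is not $\eta$-thick, so (8) and Lemma 3 give the bound.

*Step 2: exchanging forward and backward cells.* This step is a quantitative substitute for the fact that the orbits of a smooth approximately controllable system form a regular foliation [12, Lemma 4]. Assume that $F$ is $\delta$-controllable in time $T$, and that
$$\eta\le(\varepsilon/A)^{C}\tag{10}$$
for a sufficiently large $C$. All backward cells below are at $p$. We prove two covering statements.

**(F)** A forward cell of dimension at most $n$ and length at most $t_k+2T$ lies within $2K^2\varepsilon$ of a union of at most $A^C$ backward $k$-cells of length at most $t_k+T$.

**(B)** The same holds with "forward" and "backward" exchanged.

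In either case, subdivide the given cell into at most $A^C$ cells of diameter at most $\rho$. It suffices to treat one such cell $P$.

For (F), choose a forward word $w$ with $|w|\le T$ and $d(wP(0),x_0)\le\delta$. Then $wP$ lies in $B(x_0,K\rho+\delta)\subseteq B_0$. By (I1)–(I3) and (10), $I$ is positive on $wP$. By (I1), the cell $P$ lies within $K^2\varepsilon$ of the backward cell $(\sigma(Q)w)^{-1}p$.

For (B), write $P(s')=\sigma'(s')^{-1}p$. Choose a forward word $w$ with $|w|\le T$ and $d(wp,P(0))\le\delta$. Put
$$g=\sigma'(0)w,\qquad\chi'=\chi\circ g^{-1},\qquad\varphi'=\varphi\circ g^{-1}.$$
Since $d(gp,p)\le K\delta$, the function $\chi'$ is supported in $B(p,2K\varepsilon)$. Consequently,
$$\chi'\big(\sigma'(s')wE(s)\big)\ne0\quad\Longrightarrow\quad d\big(wE(s),P(s')\big)\le2K^2\varepsilon.\tag{11}$$
In that event, $d(E(s),p)\le K(2K^2\varepsilon+\rho+\delta)<r/4$, so $s\notin\partial Q$ by (9).

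We may therefore apply (8), along coordinate segments, to the function
$$s'\mapsto\langle\sigma'(s')wE;\chi',\varphi'\rangle.$$
The homotopies involved are forward $(k+1)$-cells of length at most $2t_k+3T$. By Lemma 3 and (10), the function has oscillation less than $1$. It equals $1$ at $s'=0$, so it never vanishes. Now (11) places $P$ within $2K^2\varepsilon$ of the forward cell $wE$.

*Step 3: covering the image of a scheme.* Assume (10). Let $b$ be a forward word with $|b|\le T$. Let $W$ be a scheme of length at most $T$ with at most $j$ letters, where $j\ge1$. We claim that $W(Q)bx_0$ lies within $A^{Cj}\varepsilon$ of a union of at most $A^{Cj}$ forward cells, each of dimension at most $n+j$ and length at most $t_k+2T$.

If $F$ is driftless, this set is itself such a cell. Otherwise, start with the $0$-cell $bx_0$ and apply the factors of $W$ one at a time. We maintain an approximate cover by forward cells of dimension at most $k$ and length at most $t_k+T$, as follows.

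- For a letter, apply it to the cells, then use (F), and then (B).
- For an inverse letter, first use (F), then apply the inverse letter to the resulting backward cells, and then use (B).

The intermediate cells have dimension at most $k+1\le n$ and length at most $t_k+2T$, as Step 2 requires. Each factor multiplies the number of cells by at most $A^C$. It multiplies the covering error by at most $K$ and adds at most $4K^3\varepsilon$. This proves the claim.

*Step 4: itineraries.* Set $r_1=\rho/(C_1K)$. Let $j$ be the integer that Lemma 1 associates with $r_1$, and put $J=\lceil j(1+C_1T)\rceil$. Then
$$j,J\le(\log A)^C,\qquad T/J\le1/(C_1j),\qquad jT/J\le T.$$

Partition $B(x_0,T)$ into at most $A^C$ sets of diameter at most $r_1/4$. Split each forward word $a$ of length at most $T$ into $J$ parts of equal duration, $a=a_J\cdots a_1$. Its *itinerary* is the list of partition sets containing the points $x_i=a_i\cdots a_1x_0$. There are at most $A^{CJ}$ itineraries.

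For each itinerary that occurs, fix one such word $a$. Also fix a forward word $w$ with $|w|\le T$ and $d(wax_0,x_0)\le\delta$. In the driftless case, take $w=a^{-1}$.

Let $b=b_J\cdots b_1$ have the same itinerary, and put $y_0=x_0$ and $y_i=b_i\cdots b_1x_0$. Since $a_i$ is $3$-Lipschitz,
$$d(a_iy_{i-1},x_i)\le3r_1/4,\qquad d(b_iy_{i-1},x_i)\le r_1/4.$$
Lemma 1 gives a path from $a_iy_{i-1}$ to $y_i$ inside $B(x_i,2C_1r_1)$. It lies in $W_i(Q)y_{i-1}$, for a scheme $W_i$ with at most $j$ letters and length at most $T$.

Apply $wa_J\cdots a_{i+1}$ to the $i$th path. The resulting paths concatenate to a path $\Gamma$ from $wax_0$ to $wbx_0$. It stays within $2KC_1r_1=2\rho$ of $wax_0$, so $\Gamma\subseteq B(x_0,3\rho)$.

Now cover each set $W_i(Q)y_{i-1}$ by Step 3, apply the same words to the covering cells, and subdivide. There is a number
$$Z=\exp((\log A)^C)\ge A,$$
independent of $\varepsilon$ and $\eta$, with the following properties. There are at most $Z$ itineraries. Under (10), each path $\Gamma$ lies within $Z\varepsilon$ of a union of at most $Z$ forward cells of dimension at most $Z$, length at most $t_k+4T$, and diameter at most $\rho$.

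*Step 5: one sheet for each itinerary.* Choose constants $q_1,q_2,q_3$ in this order, each sufficiently large in terms of $n$, $\kappa$ and its predecessors. Set $\varepsilon_*=Z^{-q_1}$ and $\varepsilon=Z^{-q_2}$. Choose $C_2$ so that $\eta\le Z^{-q_3}$. In particular, (10) holds.

Let $I_*$ and $p_*$ be given by Step 1 at the scale $\varepsilon_*$. Cover $\Gamma$ as in Step 4 at the finer scale $\varepsilon$. Discard the cells whose distance from $\Gamma$ exceeds $Z\varepsilon$. Since $Z\varepsilon\le\rho$, the remaining cells lie in $B(x_0,5\rho)\subseteq B_0$.

By (I2) and (I3), the set $I_*(\Gamma)$ is covered by intervals of total length at most
$$Z\,(A/\varepsilon_*)^C\big(Z\eta^{1/n}+2Z\varepsilon\big)\le1/4.$$
This set is itself an interval, because $\Gamma$ is connected. It contains $I_*(wax_0)$, which is at least $1-(A/\varepsilon_*)^C\delta\ge3/4$. Hence $I_*(wbx_0)\ne0$. By (I1),
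$$bx_0\in N_{K^2\varepsilon_*}\big((\sigma(Q)w)^{-1}p_*\big).$$

The backward $k$-cell on the right depends only on the itinerary. It is covered by at most $(2K/\varepsilon_*)^k$ balls of radius $\varepsilon_*$. Since $\delta\le\varepsilon_*$ and $k<n$, the choice of $q_1$ gives
$$\mathrm{vol}\,N_\delta(\mathcal R^F(T,x_0))\le Z\,(2K/\varepsilon_*)^k\,C(3K^2\varepsilon_*)^n\le ZA^C\varepsilon_*<1/A\le v.$$
This contradicts the hypothesis. ∎

### B Proof of Theorems 1 and 2

Fix $x_0$. In Theorem 1, the volume hypothesis of Lemma 2 holds with $v=\min(1,\mathrm{vol}\,M)\ge1/C$. In both theorems, define the decreasing sequence
$$r_0=1,\qquad r_{k+1}=\exp\Big(-\Big(\log\frac{K}{r_kv}\Big)^{C_2}\Big).$$
By induction, $\log(1/r_n)\le(2+T+\log(1/v))^C$. We may therefore choose $q$ so that
$$\delta\le r_n/(10\kappa K^2).$$
Start from the $0$-cell $x_0$ and apply Lemma 2 $n$ times. We obtain an $r_n$-thick forward $n$-cell $E(s)=\sigma(s)x_0$ of length at most $t_n$.

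Let $\varphi$ witness its thickness, and put $Y=\varphi^{-1}(0)$. This closed set is at distance at least $r_n$ from $E(\partial Q)$. The class of $E$ in $H_n(M,M\setminus Y;\mathbb Z)$ is nonzero, since $\varphi$ maps it to the nonzero degree of $\varphi\circ E$.

For any closed subset $Y$ of an $n$-manifold, restriction to points identifies $H_n(M,M\setminus Y;\mathbb Z)$ with the compactly supported continuous sections of the orientation sheaf over $Y$ [17, Theorem VI.7.8]. Thus $E$ has a nonzero class in $H_n(M,M\setminus\{p\};\mathbb Z)$ for some $p\in Y$. The connected ball $B(p,r_n/2)$ misses $E(\partial Q)$, so the same holds at each of its points.

Let $\hat E$ be the cell produced by the same controls in the system $\hat F$. By (2),
$$d(\hat E(s),E(s))\le K\delta<\min(r_n/4,1/\kappa).$$
The geodesic homotopy from $E$ to $\hat E$ is therefore defined, and it keeps $\partial Q$ outside $B(p,r_n/2)$. Homotopy invariance gives
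$$B(p,r_n/2)\subseteq\hat E(Q)\subseteq\mathcal R^{\hat F}(t_n,x_0).\tag{12}$$

For a forward word $w$, write $\hat w$ for the flow of $\hat F$ under the same control.

For Theorem 1, let $y\in M$. Choose a forward word $w$ with $|w|\le T$ and $d(wp,y)\le\delta$. By (2), we have $d(\hat w^{-1}y,p)\le2K^2\delta<r_n/2$. By (12), the system $\hat F$ reaches $\hat w^{-1}y$, and then $y$, in total time at most $t_n+T\le2^{n+3}T$. Since $x_0$ and $y$ were arbitrary, Theorem 1 follows.

For Theorem 2, let $y=ax_0$ with $|a|\le T'$. Since $p\in E(Q)$, we have $p=bx_0$ with $|b|\le t_n$. Because $F$ is driftless, $w=ab^{-1}$ is a forward word of length at most $T'+t_n$, and $wp=y$. Its trajectory from $p$, like the trajectories defining $E$, stays in the ball on which $F$ and $\hat F$ are close. Applying (2) backward along it gives
$$d(\hat w^{-1}y,p)\le\delta e^{-T'}e^{T'+t_n}\le K\delta<r_n/2.$$
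By (12), the system $\hat F$ reaches $y$ in time at most $T'+2t_n\le T'+2^{n+3}T$. ∎
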